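\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The norms that allow a stochastic maximum principle\\ with dissipativity conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent We consider controlled stochastic differential equations in $\R^n$, $n\ge2$, with a Lipschitz diffusion and a drift that is dissipative in a given norm. The coefficients may be random, and all data are $C^2$ in the state with polynomial growth. For the Euclidean norm, Orrieri proved that Peng's maximum principle holds in this class. We determine all norms for which his theorem remains true, and all norms for which no equation of the class explodes. Both answers are series tests on the modulus of smoothness. For $\ell^r$ norms both tests give $2\le r<\infty$. For every other $r\in[1,\infty]$ we exhibit a polynomial dissipative drift in the plane that explodes under linear noise, and a well posed problem in $\R^5$ whose adjoint equations are uniquely solvable but whose optimal control violates the maximum condition.
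\end{abstract}

\section{Introduction}
The general stochastic maximum principle (SMP) is due to Peng \cite{Peng}, for coefficients that are Lipschitz in the state; see also \cite{YZ}. Orrieri \cite{Or} showed that the drift need only be dissipative and of polynomial growth. Dissipative systems were then treated on an infinite horizon in \cite{OV}, with ergodic cost in \cite{OTV}, and for reaction-diffusion equations with additive noise in \cite{FO}. In the finite dimensional papers dissipativity is defined by a scalar product. The notion makes sense in every norm, however, and many deterministic models are naturally dissipative in $\ell^1$ or $\ell^\infty$, see \cite{So,DJB}.

In this paper we ask whether the norm matters. The state equation and the cost are
\begin{equation}\label{SDE}
dx(t)=b(t,x(t),u(t))\,dt+\sigma(t,x(t),u(t))\,dW(t),\qquad x(0)=x_0,
\end{equation}
\begin{equation}\label{cost}
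J(u)=\E\Big[\int_0^Tf(t,x(t),u(t))\,dt+h(x(T))\Big].
\end{equation}
All norms on $\R^n$ are equivalent, so dissipativity is the only hypothesis of \cite{Or} that depends on the choice. If $\sigma$ does not depend on the state, every norm works (see the remark in Section \ref{s.suff}). In general this is false. The drift of
\begin{equation}\label{intro}
dX=V^4dt,\qquad dV=-V^5dt+X\,dW,\qquad (X(0),V(0))=(1,0),
\end{equation}
is $1$-dissipative in $\ell^1$ and the noise is linear, yet the solution explodes almost surely.

We give the answer for every norm in terms of its modulus of smoothness $\rho$. If
\[
\rho(t)\asymp t^2\log(1/t)\,\big(\log\log(1/t)\big)^\gamma\qquad(t\to0,\ \gamma\ge0),
\]
then the SMP holds for the whole class of problems of \cite{Or} exactly when $\gamma<1$, and explosion is impossible in this class exactly when $\gamma\le1$. The reason is that a dissipative drift can hold the state near a ray along which the spheres are sharply curved, without decreasing its norm. The It\^o correction then acts as a superlinear outward drift. Polynomial growth limits how tightly the state can be held, which produces the logarithmic thresholds.

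For $2$-smooth norms, that is $\rho(t)\le Ct^2$, moment estimates for linear equations governed by contractions are known, even in infinite dimension \cite{NZ,NV}. Our sufficient condition is weaker, and we also prove its necessity. Some ideas used below have precedents. Smoothed norms serve as Lyapunov functions in stochastic approximation \cite{CMSS}, and \cite{ZHCX} shows that a nonsmooth contraction turns centred noise into a bias of square root order. Explosion caused by noise, for drifts that are not dissipative, appears in \cite{Sch}. Destroying regularity by a rare event on which trajectories separate quickly is an idea found in \cite{HHJ}, and averaging through a Poisson equation is classical \cite{PV}.

Section 2 contains the hypotheses and the adjoint equations, and Section 3 the statements. In Section 4 we prove the a priori estimates and expand the cost. Section 5 completes the two characterizations, and Section 6 treats the $\ell^r$ norms.

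\section{Notations and Preliminaries}
Let $W$ be a $d$-dimensional Brownian motion and $(\F_t)$ its augmented filtration. We fix $n\ge2$ and a norm $\|\cdot\|$ on $\R^n$, and use the same symbol for the operator norm. Euclidean norms are written $|\cdot|$. Constants $c,C>0$ may change from line to line. The logarithmic norm of a matrix is
\[
\mu(A)=\lim_{s\downarrow0}\frac{\|\Id+sA\|-1}{s}.
\]
It is sublinear, $\mu(A)\le\|A\|$ and $\mu(A+c\,\Id)=\mu(A)+c$. Moreover $\mu(A)\le\alpha$ if and only if $\|e^{tA}\|\le e^{\alpha t}$ for all $t\ge0$, see \cite{So}. Differentiating $\|e^{tA}y\|$ and using Fubini's theorem, we see that this is also equivalent to
\begin{equation}\label{ae}
\ip{\nabla\|y\|,Ay}\le\alpha\|y\|\qquad\text{for almost every }y.
\end{equation}

\noindent\textsc{Hypotheses}
\begin{itemize}
\item[(H1)] $U$ is a separable metric space. The maps $b$ and $\sigma$, with values in $\R^n$ and $\R^{n\times d}$, are jointly measurable, progressively in $(\omega,t)$. The real functions $f,h$ are Borel. All four are $C^2$ in $x$, and $b,\sigma,f$ are continuous in $u$.
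\item[(H2)] The drift is \emph{$\alpha$-dissipative in $\|\cdot\|$}: $\mu(D_xb(t,x,u))\le\alpha$ for a constant $\alpha\ge0$.
\item[(H3)] $D_x\sigma$ is bounded.
\item[(H4)] The maps $b,\sigma,f,h$ and their first two $x$-derivatives are bounded by a fixed power of $2+|x|$.
\end{itemize}
For the Euclidean norm these are the hypotheses of \cite{Or}. A \emph{problem} is a choice of $d,T,x_0,U,b,\sigma,f,h$ satisfying them. A \emph{control} is a progressive $U$-valued process. For every control, \eqref{SDE} has a unique solution up to an explosion time. A pair $(\bar x,\bar u)$ is \emph{optimal} if it minimizes \eqref{cost} among the pairs that do not explode on $[0,T]$ and have integrable cost.

The modulus of smoothness of the norm is
\[
\rho(t)=\sup\Big\{\tfrac12\big(\|y+e\|+\|y-e\|\big)-1:\ \|y\|=1,\ \|e\|\le t\Big\}.
\]
It satisfies $\sqrt{1+t^2}-1\le\rho(t)\le t$, see \cite[Section 1.e]{LT}. We put
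\[
\kappa_j=\max_{1\le i\le j}4^i\rho(2^{-i}),\qquad\text{so that}\quad 0<\kappa_1\le\kappa_j\le2^j,
\]
and consider two conditions on the norm, the second of which implies the first:
\[
\text{(N1)}\quad\sum_{j=1}^\infty\frac1{\kappa_j}=\infty,
\qquad\qquad
\text{(N2)}\quad\lim_{N\to\infty}\sum_{j=1}^N\frac1{\kappa_j+\sqrt N}=\infty .
\]

The Hamiltonian is $H(t,x,u,p,q)=\ip{p,b(t,x,u)}+\Tr[q^T\sigma(t,x,u)]-f(t,x,u)$. Given an optimal pair, let $A=D_xb$ and $B_j=D_x\sigma^j$, evaluated along it like the derivatives of $f$ and $H$ below. With the sign conventions of \cite{YZ}, the adjoint equations are
\begin{align}
dp&=-\Big[A^Tp+\sum_jB_j^Tq_j-D_xf\Big]dt+\sum_jq_j\,dW^j,\label{adj1}\\
dP&=-\Big[A^TP+PA+\sum_j\big(B_j^TPB_j+B_j^TQ_j+Q_jB_j\big)+D_x^2H\Big]dt+\sum_jQ_j\,dW^j,\label{adj2}
\end{align}
with $p(T)=-D_xh(\bar x(T))$ and $P(T)=-D_x^2h(\bar x(T))$. A \emph{solution} is an adapted pair with $\E[\sup_t|p|^2+\int_0^T|q|^2dt]<\infty$, and likewise for $(P,Q)$. The next lemma is the usual duality construction. It reduces solvability to a forward estimate.

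\begin{lemma}\label{l.bsde}
Let $A,B_j$ be progressive square matrices, with $B_j$ bounded and $\sup_t|A|$ having all moments. Let $d\Psi=A\Psi\,dt+\sum_jB_j\Psi\,dW^j$, $\Psi(0)=\Id$, and assume that
\begin{equation}\label{flow}
\sup_\tau\E\sup_{\tau\le s\le T}|\Psi(s)\Psi(\tau)^{-1}|^m<\infty\qquad\text{for all }m,
\end{equation}
where $\tau$ ranges over the stopping times bounded by $T$. Let $\zeta$ be $\F_T$-measurable and $g$ progressive, with $\zeta$ and $\int_0^T|g|dt$ having all moments. Then
\[
dp=-\Big[A^Tp+\sum_jB_j^Tq_j+g\Big]dt+\sum_jq_j\,dW^j,\qquad p(T)=\zeta,
\]
has a unique solution, and $\sup_t|p|$ and $\int_0^T|q|^2dt$ have all moments.
\end{lemma}

\begin{proof}
Define $p$ by
\[
\Psi(t)^Tp(t)+\int_0^t\Psi^Tg\,ds=\E\Big[\Psi(T)^T\zeta+\int_0^T\Psi^Tg\,ds\Bigm|\F_t\Big].
\]
By martingale representation $p$ is an It\^o process, and the product rule shows that it satisfies the equation. Optional stopping and \eqref{flow} give $\sup_\tau\E|p(\tau)|^m<\infty$. Taking for $\tau$ the first time $|p|$ reaches $\lambda$, we get $\mP(\sup_t|p|\ge\lambda)\le C_m\lambda^{-m}$ for every $m$. Hence $\sup_t|p|$ and $\int_0^T|A^Tp+g|dt$ have all moments. It\^o's formula for $|p|^2$ and the Burkholder--Davis--Gundy (BDG) inequality then give the moments of $\int_0^T|q|^2dt$. If $p$ is the difference of two solutions, $\Psi^Tp$ is a local martingale with integrable supremum and terminal value zero. Thus $p=0$, and then $q=0$.
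\end{proof}

\section{Statement of the Theorems}
For $v\in U$ write $\delta_v\sigma(t)=\sigma(t,\bar x(t),v)-\sigma(t,\bar x(t),\bar u(t))$, and define $\delta_vH(t)$ in the same way, with arguments $p(t),q(t)$. Peng's maximum condition is that, $dt\times d\mP$-almost everywhere,
\begin{equation}\label{max}
\delta_vH(t)+\tfrac12\Tr\big[\delta_v\sigma(t)^TP(t)\,\delta_v\sigma(t)\big]\le0\qquad\text{for all }v\in U.
\end{equation}

\begin{thm}\label{t.smp}
For a norm on $\R^n$, $n\ge2$, the following are equivalent.
\begin{itemize}
\item[(a)] Condition {\rm(N2)} holds.
\item[(b)] For every problem satisfying {\rm(H1)--(H4)} and every control, the state does not explode and $\sup_{t\le T}|x(t)|$ has all moments.
\item[(c)] For every problem satisfying {\rm(H1)--(H4)} and every optimal pair, equations \eqref{adj1} and \eqref{adj2} have solutions for which \eqref{max} holds.
\end{itemize}
Under these conditions the solutions in {\rm(c)} are unique.
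\end{thm}

\begin{thm}\label{t.expl}
A norm on $\R^n$, $n\ge2$, satisfies {\rm(N1)} if and only if, for every problem satisfying {\rm(H1)--(H4)} and every control, the state almost surely does not explode on $[0,T]$.
\end{thm}

The counterexamples for (b) and for Theorem \ref{t.expl} have deterministic, time independent coefficients, a drift of quadratic growth and a diffusion linear in $x$. The counterexample for (c) has random coefficients, as (H1) allows, and what fails in it is the existence of the first adjoint process. For the $\ell^r$ norms we prove more.

\begin{thm}\label{t.lr}
Let $1\le r<2$ or $r=\infty$.
\begin{itemize}
\item[(i)] There is an uncontrolled autonomous equation in $\R^2$, with linear diffusion and a polynomial drift that is $\alpha$-dissipative in $\ell^r$, whose explosion time from a suitable initial point has finite mean.
\item[(ii)] There is a problem in $\R^5$ satisfying {\rm(H1)--(H4)} for the $\ell^r$ norm with the following properties. The coefficients are deterministic, $b$ is polynomial in $x$, $\sigma$ does not depend on $u$, and $U$ is a compact interval. Every trajectory has all moments, there is exactly one optimal control, and \eqref{adj1}, \eqref{adj2} have unique solutions. Nevertheless \eqref{max} is false.
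\end{itemize}
\end{thm}

\begin{ex}
For $\ell^r$ one has $\rho(t)\asymp t^{\min(r,2)}$ if $r<\infty$, and $\rho(t)=t$ if $r=\infty$. So each of (N1) and (N2) holds exactly when $2\le r<\infty$. Both fail for every norm that is not differentiable away from the origin, since then $\rho(t)\ge ct$. If $\kappa_j\asymp j(\log j)^\gamma$ with $\gamma\ge0$, the terms $j\le\sqrt N$ of the sum in (N2) contribute at most $1$, and the others contribute an amount of order $(\log N)^{1-\gamma}$. This gives the thresholds stated in the introduction.
\end{ex}

\section{A Priori Estimates and Spike Variation}
We replace the norm by a smooth approximation whose accuracy is adapted to the size of $D_xb$.

\begin{lemma}\label{l.smooth}
There are positively homogeneous functions $C\|\cdot\|\ge\nu_1\ge\nu_2\ge\dots\ge\|\cdot\|$ of degree one, smooth away from the origin, such that for $y\neq0$
\[
|D\nu_i(y)|\le C,\qquad|D^2\nu_i(y)|\le\frac{C\kappa_i}{|y|},\qquad\ip{D\nu_i(y),Ay}\le C(1+\alpha)|y|
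\]
whenever $\mu(A)\le\alpha$ and $|A|\le2^i$. The constant depends only on the norm.
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth even probability density, with support so small that $|y|\,\|z\|\le\|y\|$ for all $y$ and all $z\in\operatorname{supp}\chi$. With $\delta=2^{-i}$ put
\[
\tilde\nu_i(y)=\int\big\|y+\delta|y|z\big\|\,\chi(z)\,dz=\int\|w\|\,k(y,w)\,dw,\qquad k(y,w)=\frac1{(\delta|y|)^n}\chi\Big(\frac{w-y}{\delta|y|}\Big).
\]
Then $\|y\|\le\tilde\nu_i(y)\le(1+\delta)\|y\|$. Writing $y'=y+\delta|y|z$, we have
\[
\ip{D\tilde\nu_i(y),e}=\int\Big\langle\nabla\|y'\|,\ e+\delta\frac{\ip{y,e}}{|y|}z\Big\rangle\chi(z)\,dz ,
\]
so the gradient is bounded. For $e=Ay=Ay'-\delta|y|Az$, inequality \eqref{ae} bounds this integral by $\alpha\tilde\nu_i(y)+C\delta|A||y|$.

Fix $y\ne0$ and a linear functional $\varphi$ of norm one with $\varphi(y)=\|y\|$. The kernel $k$ reproduces linear functions, so
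\[
D^2\tilde\nu_i(y)=\int\big(\|w\|-\varphi(w)\big)D_y^2k(y,w)\,dw .
\]
On the support of the integrand $w=y+e$ with $\|e\|\le\delta\|y\|$, and
\[
0\le\|w\|-\varphi(w)\le\|y+e\|+\|y-e\|-2\|y\|\le2\rho(\delta)\|y\| .
\]
Since $\int|D_y^2k|\,dw\le C(\delta|y|)^{-2}$, the Hessian bound follows. Finally let $\nu_i=\tilde\nu_i\prod_{l>i}(1+2^{-l})$. These functions decrease with $i$, because $\tilde\nu_{i+1}\le(1+2^{-i-1})\tilde\nu_i$.
\end{proof}

To a control $u$ with trajectory $x$ we associate the integer valued process
\[
I^u(t)=\Big\lfloor c_0\Big(1+\sup_{s\le t}\log(1+|x(s)|)\Big)\Big\rfloor .
\]
By (H4) we can fix $c_0\ge1$ so large that $2|b|+2|\sigma|+|D_xb|\le2^{I^u(t)}$ at all points $(t,y,v)$ with $|y|\le|x(t)|$.

\begin{prop}\label{p.state}
Assume {\rm(H1)--(H4)}. Under {\rm(N1)} the state does not explode. Under {\rm(N2)}, for every $\lambda>0$,
\begin{equation}\label{expmom}
\sup_u\E\exp\Big(\lambda I^u(T)+\lambda\int_0^T\kappa_{I^u(t)}\,dt\Big)<\infty .
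\end{equation}
In particular, under {\rm(N2)} all moments of $\sup_t|x(t)|$ are bounded uniformly in $u$.
\end{prop}

\begin{proof}
Write $I=I^u$. The functions $F_i=\log(1+\nu_i^4)$ are $C^2$, decrease with $i$, and satisfy
\[
|DF_i(y)|\le C(1+|y|)^{-1},\qquad|D^2F_i(y)|\le C\kappa_i(1+|y|)^{-2}.
\]
We have $b(t,x,u)=b(t,0,u)+\tilde Ax$ with $\tilde A=\int_0^1D_xb(t,\theta x,u)d\theta$. Along the trajectory $\mu(\tilde A)\le\alpha$ and $|\tilde A|\le2^I$, so $\ip{DF_I(x),b}\le C$ by Lemma \ref{l.smooth}. Apply It\^o's formula to $F_{I(t)}(x(t))$ between the jumps of $I$. The jumps can only decrease this process. Up to the explosion time we obtain
\[
c_0\big(1+\log(1+|x(t)|)\big)\le R(t):=j_0+c_1\int_0^t\kappa_{I(s)}ds+M(t),
\]
where $M$ is a continuous local martingale, $M(0)=0$ and $d\ip M\le c_1dt$. The integer $j_0$ and the constant $c_1$ do not depend on $u$. In particular $I(t)\le\sup_{s\le t}R(s)$.

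For $j\ge j_0$ let $\tau_j$ be the first time in $[0,T]$, before explosion, at which $R=j$; put $\tau_j=\infty$ if there is none. Before $\tau_j$ we have $\kappa_I\le\kappa_j$. For $N\ge1$ let $\theta_j=cN/(\kappa_j+\sqrt N)$, where $c$ satisfies $c_1(c+c^2)\le1$. Then $c_1\kappa_j\theta_j+\frac12c_1\theta_j^2\le N$, so $\exp(\theta_jR(t)-Nt)$ is a bounded supermartingale between $\tau_{j-1}$ and $\tau_j$. Hence $\E e^{-N\tau_j}\le e^{-\theta_j}\E e^{-N\tau_{j-1}}$, and
\[
\mP(\tau_l<\infty)\le\exp\Big(NT-cN\sum_{j_0<j\le l}\frac1{\kappa_j+\sqrt N}\Big).
\]
Explosion makes every $\tau_l$ finite. Under (N1), take $N=1$ and let $l\to\infty$ to exclude it. Under (N2), take $l=N$ to see that $\mP(\sup_tR\ge N)$ decays faster than every exponential. Now \eqref{expmom} follows from $I(T)\le\sup_tR$ and $c_1\int_0^T\kappa_Idt\le\sup_tR+|M(T)|$.
\end{proof}

The next estimate takes the place of Lemma 4.1 of \cite{Or}.

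\begin{lemma}\label{l.lin}
Assume {\rm(H1)--(H4)} and {\rm(N2)}, and let $I=\max(I^u,I^{u'})$ for two controls. Let $\tau\le T$ be a stopping time, $0<\eps\le1$, and $E\subset[0,T]$ a set of measure at most $\eps$. Suppose that on $[\tau,T]$
\[
dY=(\tilde AY+g_0)\,dt+\sum_{j=1}^d(\tilde B_jY+g_j)\,dW^j,\qquad|Y(\tau)|\le\sqrt\eps,
\]
with progressive coefficients satisfying $\mu(\tilde A)\le\alpha$, $|\tilde A|\le2^I$, $|\tilde B_j|\le\sup|D_x\sigma|$ and $|g_j|\le2^I\one_E$ for $0\le j\le d$. Then $\E\sup_{\tau\le t\le T}|Y(t)|^m\le C_m\eps^{m/2}$ for every $m$, where $C_m$ depends only on $m$, the norm and the problem.
\end{lemma}

\begin{proof}
Let $m\ge4$. By Lemma \ref{l.smooth}, Young's inequality and $\kappa_I\le2^I$, the drift of $\nu_I(Y)^m$ between the jumps of $I$ is at most
\[
C\Big(\kappa_I|Y|^m+|Y|^{m-1}|g_0|+\kappa_I|Y|^{m-2}\sum_{j\ge1}|g_j|^2\Big)
\le C'\Big(\kappa_I+\frac{\one_E}\eps\Big)\nu_I(Y)^m+C'\eps^{m/2-1}4^{mI}\one_E .
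\]
Put $D(t)=\exp(-C'\int_\tau^t(\kappa_I+\one_E/\eps)ds)$. The jumps of $\nu_I(Y)$ are nonpositive. So localization, Fatou's lemma and \eqref{expmom} give $\E[D(\vartheta)|Y(\vartheta)|^m]\le C\eps^{m/2}$ for every stopping time $\vartheta\in[\tau,T]$. Also $\E D(T)^{-1}\le C$ by \eqref{expmom}. The Cauchy--Schwarz inequality yields $\E|Y(\vartheta)|^{m/2}\le C\eps^{m/4}$. Choosing hitting times, we get $\mP(\sup|Y|\ge\lambda\sqrt\eps)\le C\lambda^{-m/2}$. Since $m$ is arbitrary, the lemma follows.
\end{proof}

\begin{prop}\label{p.adj}
Assume {\rm(H1)--(H4)} and {\rm(N2)}. Then \eqref{adj1} and \eqref{adj2} have unique solutions, $P$ and $Q_j$ are symmetric, and $\sup_t(|p|+|P|)$ and $\int_0^T(|q|^2+|Q|^2)dt$ have all moments.
\end{prop}

\begin{proof}
Lemma \ref{l.lin} with $\eps=1$ and $g_j=0$ gives \eqref{flow}, so Lemma \ref{l.bsde} applies to \eqref{adj1}. Equation \eqref{adj2} has the same form in $\R^{n\times n}$, with fundamental solution $Z\mapsto\Psi Z\Psi^T$, which inherits \eqref{flow}. By (H4) and the bounds on $(p,q)$, the variable $\int_0^T|D_x^2H|dt$ has all moments. Thus Lemma \ref{l.bsde} applies again. Symmetry follows from uniqueness.
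\end{proof}

Fix $t_0<T$, $F\in\F_{t_0}$ and $v\in U$, and let $E=(t_0,t_0+\eps]$. Let $u^\eps$ equal $v$ on $E\times F$ and $\bar u$ elsewhere, and let $x^\eps$ be its trajectory.

\begin{prop}\label{p.cost}
Assume {\rm(H1)--(H4)} and {\rm(N2)}. As $\eps\to0$,
\[
J(u^\eps)-J(\bar u)=-\E\int_E\one_F\Big(\delta_vH+\tfrac12\Tr[\delta_v\sigma^TP\,\delta_v\sigma]\Big)dt+o(\eps).
\]
\end{prop}

\begin{proof}
Let $\Gamma$ denote random variables whose moments of every order are bounded uniformly in $\eps$. The difference $\xi=x^\eps-\bar x$ satisfies the hypotheses of Lemma \ref{l.lin}. Indeed, take $\tilde A=\int_0^1D_xb(t,\bar x+\theta\xi,u^\eps)d\theta$, define $\tilde B_j$ likewise, and let $g_0,g_j$ be the changes of $b,\sigma^j$ at $\bar x$ caused by the change of control. Hence $\sup_t|\xi|\le\Gamma\sqrt\eps$.

All stochastic integrals below are martingales, by Proposition \ref{p.adj}. It\^o's formula for $\ip{p,\xi}$ gives
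\begin{align*}
J(u^\eps)-J(\bar u)={}&\E\big[h(x^\eps(T))-h(\bar x(T))-\ip{D_xh(\bar x(T)),\xi(T)}\big]\\
&-\E\int_0^T\big[H(t,x^\eps,u^\eps,p,q)-H(t,\bar x,\bar u,p,q)-\ip{D_xH,\xi}\big]dt .
\end{align*}
The last integrand equals $\one_{E\times F}\,\delta_vH+\frac12\ip{D_x^2H\xi,\xi}$ up to an error bounded by
\[
\Gamma(1+|q|)\big(\sqrt\eps\,\one_E+\eps\,\omega_\eps(t)\big).
\]
Here $\omega_\eps(t)$ is the oscillation of $D_x^2(b,\sigma,f)(t,\cdot,\bar u(t))$ on the segment from $\bar x(t)$ to $x^\eps(t)$. The first part of the error has integral at most $C\eps(\E\int_E(1+|q|)^2dt)^{1/2}=o(\eps)$. For the second, $\omega_\eps\le\Gamma$ and $\omega_\eps\to0$ in measure, so $\omega_\eps\to0$ in $L^4(dt\times d\mP)$ and the integral is again $o(\eps)$. Expanding $h$ in the same way, we find
\begin{equation}\label{exp1}
J(u^\eps)-J(\bar u)=-\E\int_E\one_F\,\delta_vH\,dt-\tfrac12\E\Big[\ip{P(T)\xi(T),\xi(T)}+\int_0^T\ip{D_x^2H\xi,\xi}dt\Big]+o(\eps).
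\end{equation}

By Taylor's formula, $d\xi=(A\xi+e_0)dt+\sum_j(B_j\xi+e_j)dW^j$ with
\[
|e_0|\le\Gamma(\eps+\one_E),\qquad|e_j-\one_{E\times F}\,\delta_v\sigma^j|\le\Gamma(\eps+\sqrt\eps\,\one_E).
\]
By It\^o's formula for $\ip{P\xi,\xi}$, the second expectation in \eqref{exp1} equals
\[
\E\int_0^T\Big[\sum_j\ip{Pe_j,e_j}+2\ip{P\xi,e_0}+2\sum_j\ip{(PB_j+Q_j)\xi,e_j}\Big]dt .
\]
The first sum contributes $\E\int_E\one_F\Tr[\delta_v\sigma^TP\delta_v\sigma]dt+O(\eps^{3/2})$. The other terms are bounded by $\Gamma(1+|Q|)\sqrt\eps(\eps+\one_E)$, whose integral is $o(\eps)$ as before.
\end{proof}

\section{Proof of Theorems \ref{t.smp} and \ref{t.expl}}
\subsection{Sufficiency}\label{s.suff}
Proposition \ref{p.state} shows that (N1) excludes explosion and that (a) implies (b). Assume (a), and let $(\bar x,\bar u)$ be optimal. The adjoint equations are uniquely solvable by Proposition \ref{p.adj}. Let $\Lambda_v(t)$ be the left side of \eqref{max}, and let $t_0$ be a Lebesgue point of $t\mapsto\Lambda_v(t)\in L^1(\Omega)$. Optimality and Proposition \ref{p.cost} give $\E[\one_F\Lambda_v(t_0)]\le0$ for every $F\in\F_{t_0}$, so $\Lambda_v(t_0)\le0$ almost surely. Since $U$ is separable and $\Lambda_v$ is continuous in $v$, we obtain \eqref{max}. Thus (a) implies (c).

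\medskip
\noindent\textsc{Remark.} If $D_x\sigma=0$, the SMP holds in every norm, by the classical device of subtracting the noise. With $M=\int\sigma\,dW$ we have $\frac d{dt}\|x-M\|\le\alpha\|x-M\|+\|b(t,M,u)\|$, so the state has all moments. Next, $\|\Psi(s)\Psi(\tau)^{-1}\|\le e^{\alpha T}$. Subtracting from $\xi$ its martingale part gives $\sup_t|\xi|\le\Gamma\sqrt\eps$ in the same way. These are the only consequences of (N2) used in Propositions \ref{p.adj} and \ref{p.cost}.

\subsection{Necessity}
We build one control system, with $d=1$, from the norm. For $j\ge1$ choose $i\le j$ attaining the maximum that defines $\kappa_j$. Put $K=K_j=4^i$ and $\rho_j=\rho(2^{-i})$. Then $\kappa_j=K\rho_j$ and $K^2\le16^j$.

Choose $y,e$ with $\|y\|=1$, $\|e\|\le2^{-i}$ and $\|y+e\|+\|y-e\|=2+2\rho_j$. Let $\varphi$ be a functional of norm one with $\varphi(y)=1$. Changing the sign of $e$ if necessary, we have $\|y+e\|-\varphi(y+e)\ge\rho_j$. By the triangle inequality,
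\begin{equation}\label{mono}
a\mapsto\|ay+w\|-a\quad\text{is nonincreasing for every }w.
\end{equation}
Let $e'=e-\varphi(e)y$. Since $y+e=\varphi(y+e)y+e'$ and $\varphi(y+e)\ge\frac12$, we get $\|y/2+e'\|\ge\frac12+\rho_j$. By convexity, the vector $v=2^{i+1}e'$ satisfies
\begin{equation}\label{gain}
\varphi(v)=0,\qquad\|v\|\le4,\qquad\|y+sv\|\ge1+\rho_j\one_{\{s\ge K^{-1/2}\}}\quad(s\in\R).
\end{equation}

Define locally Lipschitz vector fields
\[
\beta_{\pm j}(x)=\pm K(\|x\|-K)^+y-\min(\|x\|,K)\,x .
\]
Almost everywhere their Jacobians have the form $\min(\|x\|,K)(G-\Id)$ with $\|G\|\le1$. These matrices have $\mu\le0$ and norm at most $2\min(\|x\|,K)$. Let $\tilde\beta_{\pm j}$ be the convolution of $\beta_{\pm j}$ with a fixed smooth probability density supported in the unit ball, and let $\tilde\beta_0=0$. These fields are smooth, and they are $0$-dissipative because $\mu$ is convex. Together with their first two derivatives they are bounded by $C(1+|x|^2)$, uniformly in $j$. Moreover
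\begin{equation}\label{err}
\big\|\tilde\beta_{\pm j}(x)-K(\pm\|x\|y-x)\big\|\le2K+2K^2\le4\cdot16^j\qquad(x\in\R^n).
\end{equation}
Let $\mathcal B$ be a closed ball of matrices, centred at $0$ and containing $\Id$. The system is
\begin{equation}\label{system}
dx=\big(\tilde\beta_l(x)+Lx\big)dt+L'x\,dW,\qquad u=(l,L,L')\in U=\mathbb Z\times\mathcal B\times\mathcal B .
\end{equation}
Its coefficients satisfy (H1)--(H4). We take $\mathcal B$ so large that it contains $zx^T/|x|^2$ whenever $x\neq0$ and $\|z\|\le768\|x\|$. This matrix maps $x$ to $z$.

\begin{lemma}\label{l.level}
Suppose that $16^j\le\|x(\tau)\|<16^{j+1}$ at a finite stopping time $\tau$, where $j\ge1$. Then \eqref{system} can be controlled until a stopping time $\tau'$ so that $\|x(\tau')\|=16^{j+1}$ and $\E[\tau'-\tau\mid\F_\tau]\le c_2/\kappa_j$. Here $c_2$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $R=16^j$. Replacing $(y,\varphi,v)$ by $(-y,-\varphi,-v)$ if necessary, we may assume $\varphi(x(\tau))\ge0$. We prescribe the motion in two phases, restarting the clock at the beginning of each.

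In the first phase, of length $1/K$, let $\dot x=K(\|x\|y-x)$. The norm does not increase. It stays above $e^{-2}R$, because $\|\dot x\|\le2K\|x\|$. The coordinate $a=\varphi(x)$ satisfies $\dot a=K(\|x\|-a)$, so at the end of the phase $a\ge(1-e^{-1})e^{-2}R\ge R/12$.

In the second phase let
\[
dx=K(\|x\|y-x)\,dt+16R\,v\,dW
\]
until $\|x\|=16R$. Since $\varphi(v)=0$, we still have $\dot a=K(\|x\|-a)\ge0$. Thus $\|x\|\ge R/12$ in both phases. By \eqref{err} and the choice of $\mathcal B$, both motions are produced by progressive controls in \eqref{system}: the term $Lx$ cancels the error in \eqref{err}, and $L'x$ gives the noise.

In the second phase $w=x-ay$ equals $e^{-Kt}w(0)+16R\,Z(t)v$, where $\|w(0)\|\le32R$ and $dZ=-KZ\,dt+dW$, $Z(0)=0$. During the phase $a\le16R$, so \eqref{mono} and \eqref{gain} give
\[
\dot a\ge K\big(\|16Ry+w\|-16R\big)\ge16R\,\kappa_j\one_{\{Z\ge K^{-1/2}\}}-32RKe^{-Kt}.
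\]
Integrating, we see that the phase ends before $Z$ has spent time $4/\kappa_j$ above $K^{-1/2}$. Equivalently, it ends before the standard Ornstein--Uhlenbeck process $\sqrt K Z(\cdot/K)$ has spent time $4/\rho_j$ above $1$.

Split the path of this process into successive cycles $0\to2\to0$. They are independent and identically distributed, have finite mean length, and each spends a positive time above $1$. By the elementary renewal theorem and Wald's identity, accumulating time $4/\rho_j$ above $1$ takes mean time at most $C/\rho_j$. The two phases therefore have mean length at most $1/K+C/(K\rho_j)\le c_2/\kappa_j$.
\end{proof}

\emph{Suppose that {\rm(N1)} fails.} Start from $\|x_0\|=16$ and apply Lemma \ref{l.level} for $j=1,2,\dots$ in succession. The state explodes at a time of mean at most $c_2\sum_j1/\kappa_j<\infty$. For large $T$ this happens before $T$ with positive probability. Theorem \ref{t.expl} is proved.

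\emph{Suppose that {\rm(N2)} fails.} There are $D<\infty$ and integers $N_l\to\infty$ with
\[
\sum_{j\le N_l}\frac1{\kappa_j+\sqrt{N_l}}\le D .
\]
Put $n_l=\lfloor2D\sqrt{N_l}\rfloor+1$. Passing to a subsequence, we may assume that $n_l$ is strictly increasing and $n_l<N_l$. If $j\le N_l$ and $\kappa_j\le\sqrt{N_l}$, the first $j$ terms of the sum give $j\le2D\sqrt{N_l}$. Hence $\kappa_j>\sqrt{N_l}$ for $n_l\le j\le N_l$, and
\[
\sum_{j=n_l}^{N_l}\frac1{\kappa_j}\le2D .
\]
Let $\|x_0\|=1$ and $T=1+4c_2D$. On $[0,1]$ use the control $(0,0,\Id)$, so that $\|x(1)\|=e^{W(1)-1/2}$. The events $F_l=\{16^{n_l}\le\|x(1)\|<16^{n_l+1}\}$ are disjoint, and
\[
\mP(F_l)\ge e^{-Cn_l^2}\ge e^{-C'N_l}.
\]
On $F_l$ apply Lemma \ref{l.level} for $j=n_l,\dots,N_l$, and then stop the motion with the control $(0,0,0)$. Outside $\bigcup_lF_l$ stop it at time $1$. The resulting trajectory does not explode. By Markov's inequality, given $F_l$ the procedure is complete at time $T$ with probability at least $\frac12$. Thus
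\[
\E\|x(T)\|^m\ge\tfrac12e^{-C'N_l}16^{mN_l}\qquad\text{for all }l,
\]
and $\E|x(T)|^m=\infty$ for a large integer $m$. So (b) fails.

Finally, substitute this control into the coefficients of \eqref{system}. They become random, and we regard them as the coefficients of a problem with a one-point control set. Take $f=0$ and either $h_1=\sin(|x|^{2m})$ or $h_2=\cos(|x|^{2m})$. In both cases (H1)--(H4) hold and the only control is optimal. Since $|Dh_1|^2+|Dh_2|^2=4m^2|x|^{4m-2}$, in at least one case the terminal value of \eqref{adj1} is not square integrable. So (c) fails, and Theorem \ref{t.smp} is proved.\qed

\section{The $\ell^r$ Case}
We now prove Theorem \ref{t.lr}. Let $1\le r<2$. Fix an even integer $a\ge(4-r)/(2-r)$, so that $a\ge4$, and put $k=2a-3$. Then $k$ is odd, $k>a$ and $r(a-1)\le k-1$. Consider the planar field
\[
\beta(x,v)=(v^a,-v^k).
\]
For the $\ell^r$ norm and a vector $y$ with nonzero coordinates,
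\begin{align*}
\|y\|^{r-1}\ip{\nabla\|y\|,D\beta\,y}&\le a|y_1|^{r-1}|v|^{a-1}|y_2|-kv^{k-1}|y_2|^r\\
&\le a|y_1|^r+\big(a|v|^{r(a-1)}-kv^{k-1}\big)|y_2|^r\le a\|y\|^r .
\end{align*}
By \eqref{ae}, $\beta$ is $a$-dissipative in $\ell^r$. So is any direct sum of copies of $\beta$ and of the zero field. For $r=\infty$ we take the examples below with $r=1$ and apply $(x,v)\mapsto(x+v,x-v)$ to each planar block. This map is an isometry from $\ell^1$ onto $\ell^\infty$ in the plane, and all the other assertions are invariant under linear changes of coordinates. It is therefore enough to treat $r<2$.

\subsection{Explosion}
Consider
\[
dX=V^adt,\qquad dV=-V^kdt+X\,dW,\qquad(X(0),V(0))=(1,0).
\]
For $a=4$ this is \eqref{intro}. The process $X$ is nondecreasing, and $V$ cannot explode while $X$ is bounded. Choose $\chi\in C_c^\infty(\R)$ with $\chi''(0)>0$. After multiplying $\chi$ by a small positive constant, we have
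\[
w^a-w^k\chi'(w)+\tfrac12s^2\chi''(w)\ge c>0\qquad(w\in\R,\ 1\le s\le2).
\]
Indeed, the terms containing $\chi$ have a positive sum near $w=0$, and $w^a$ dominates them elsewhere.

Let $\tau_j$ be the time at which $X$ reaches $2^j$, and define $\ell$ by $\ell^{a-1}=2^j$, so that $\ell^{k+1}=4^j$. Between $\tau_j$ and $\tau_{j+1}$, the drift of $X+\ell^{4-a}\chi(V/\ell)$ is $\ell^a$ times the expression above, at $w=V/\ell$ and $s=X/2^j$. The total increase of this process over the interval is at most $2^j+C$. Optional stopping gives
\[
\E(\tau_{j+1}-\tau_j)\le C\,2^j\ell^{-a}=C\,2^{-j/(a-1)}.
\]
These bounds are summable, which proves (i).

\subsection{Failure of the maximum condition}
We use two copies of $\beta$ with slightly different noise intensities. Fix $\psi\in C_c^\infty(\R)$ with $\psi(s)=s$ on $[-1,1]$. Let $T=3$, $d=1$, $U=[0,\frac16]$, and
\begin{equation}\label{five}
\begin{aligned}
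dx_1&=\big(v_1^a+u\one_{[0,1]}\big)dt,&\qquad dv_1&=-v_1^kdt+\one_{(2,3]}\big(z+\psi(x_1-x_2)\big)dW,\\
dx_2&=v_2^a\,dt,&dv_2&=-v_2^kdt+\one_{(2,3]}\,z\,dW,\\
dz&=\one_{(1,2]}\,z\,dW.
\end{aligned}
\end{equation}
Initially $z=1$ and the other coordinates vanish. The costs are $h=0$ and
\[
f=-c_*u\,\one_{[0,1]}+(x_1-x_2)^4\one_{(2,3]},
\]
with $c_*>0$ to be chosen. Hypotheses (H1)--(H4) hold. For every control the supremum of the state has all moments. This is clear for $z$, follows for $v_1,v_2$ from the scalar It\^o formula, and then for $x_1,x_2$ by integration.

At time $2$ we have $v_1=v_2=0$ and $x_1-x_2=\eps:=\int_0^1u\,dt$. The variable $\eps$ is independent of the increments of $W$ after time $1$. Hence
\[
J(u)=\E\big[g(\eps)-c_*\eps\big],
\]
where $g(\eps)$ is the expected cost on $(2,3]$ for a deterministic gap $\eps$. Pathwise uniqueness gives $g(0)=0$. We shall prove that $g(\eps)\ge c\eps$, although the running cost vanishes to fourth order on $\{x_1=x_2\}$.

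Condition on $\F_2$. On $[2,3]$ the value $z$ is constant; write $z=\ell^{a-1}$. Use the time $s=\ell^{k-1}(t-2)$ and the variables
\[
V=v_2/\ell,\qquad\tilde V=v_1/\ell,\qquad w=\tilde V-V,\qquad\eta=(x_1-x_2)/z,\qquad\delta=\ell^{2-k}.
\]
As long as $|\eta|\le1/z$, system \eqref{five} becomes
\begin{equation}\label{scaled}
dV=-V^kds+dB,\qquad d\tilde V=-\tilde V^kds+(1+\eta)\,dB,\qquad d\eta=\delta(\tilde V^a-V^a)\,ds,
\end{equation}
with a Brownian motion $B$. The invariant density of $V$ is proportional to $e^{-\Theta}$, where $\Theta(v)=2v^{k+1}/(k+1)$. Let $m_a>0$ be its $a$-th moment. Put $G(\varsigma)=m_a\varsigma^{a/(a-1)}$ and $\lambda=G'(1)>0$, and define $S$ by $e^{\lambda S}=5$.

\begin{lemma}\label{l.step}
There are $R\ge1$ and $\ell_0\ge2$ with the following property. Suppose that $\ell\ge\ell_0$ and
\[
0<\eta(0)=\eta_0\le\frac1{6z},\qquad|V(0)|\le R,\qquad|w(0)|\le R\eta_0 .
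\]
Then, with probability at least $\frac12$, we have $\eta_0/2<\eta<6\eta_0$ on $[0,S/\delta]$, and at time $S/\delta$
\[
\eta\ge4\eta_0,\qquad|V|\le R,\qquad|w|\le R\eta_0 .
\]
\end{lemma}

\begin{proof}
Let $\vartheta$ be the exit time of $\eta$ from $(\eta_0/2,6\eta_0)$. After $\vartheta$ we keep $\eta$ constant and continue the first two equations of \eqref{scaled}. This does not affect the event in the statement. Constants that depend on $R$ are written $C_R$. No constant depends on $\ell$ or $\eta_0$.

\emph{Moment bounds.} For $m\ge2$, It\^o's formula gives
\begin{equation}\label{mV}
\E|V(s)|^m+\E|\tilde V(s)|^m\le C_m(1+R^me^{-s}).
\end{equation}
Next, $dw=-\Lambda w\,ds+\eta\,dB$, where $\Lambda=k\int_0^1(V+\theta w)^{k-1}d\theta$. This is a positive definite homogeneous polynomial in $(V,w)$, so $\Lambda\ge cV^{k-1}$. On an interval $[i,i+1]$ write $w(s)=w(i)e^{-\int_i^s\Lambda}+\hat w(s)$. The process $\hat w$ solves the equation for $w$ from zero, so $\|\hat w(s)\|_{L^4}\le C\eta_0$.

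Let $V^0$ solve the equation for $V$ with $V^0(i)=0$. By scalar comparison, $V\ge V^0$ if $V(i)\ge0$, and $V\le V^0$ otherwise. The law of $V^0$ is symmetric, so
\[
\E\big[e^{-4\int_i^{i+1}\Lambda}\bigm|\text{the past at time }i\big]\le\E\exp\Big(-4c\int_i^{i+1}\max(V^0,0)^{k-1}ds\Big)=:\gamma^4<1 .
\]
Thus $\|w(i+1)\|_{L^4}\le\gamma\|w(i)\|_{L^4}+C\eta_0$, and
\begin{equation}\label{mw}
\|w(s)\|_{L^4}\le C(1+Re^{-cs})\,\eta_0\qquad(s\ge0).
\end{equation}
It\^o's formula for $V^2$ and $w^2$ and the BDG inequality also give
\begin{equation}\label{msup}
\E\sup_{s\le S/\delta}\big(V^2+w^2/\eta_0^2\big)\le C_R/\delta .
\end{equation}

\emph{Averaging.} Define $\Phi_1$ by $\Phi_1(0)=0$ and
\[
\Phi_1'(v)=2e^{\Theta(v)}\int_v^\infty(y^a-m_a)e^{-\Theta(y)}dy .
\]
Then $\frac12\Phi_1''-v^k\Phi_1'=m_a-v^a$. The function $\Phi_1'$ is odd and asymptotic to $v^{a-k}$ at $+\infty$, so it is bounded. Hence $\Phi_1''$ has polynomial growth. For $\varsigma\in[1,2]$ put $\varrho=\varsigma^{1/(a-1)}$ and $\Phi(v,\varsigma)=\varrho^{4-a}\Phi_1(v/\varrho)$. Then
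\[
\tfrac12\varsigma^2\Phi_{vv}-v^k\Phi_v=G(\varsigma)-v^a .
\]
Moreover $|\Phi_v|\le C$, $|\Phi_\varsigma|\le C(1+|v|)$, and $\Phi_{vv},\Phi_{v\varsigma}$ have polynomial growth.

Let $\Delta=\Phi(\tilde V,1+\eta)-\Phi(V,1)$. Up to $\vartheta$, It\^o's formula gives
\begin{align*}
d(\eta+\delta\Delta)={}&\delta\big(G(1+\eta)-G(1)\big)ds+\delta^2\Phi_\varsigma(\tilde V,1+\eta)(\tilde V^a-V^a)\,ds\\
&+\delta\big[(1+\eta)\Phi_v(\tilde V,1+\eta)-\Phi_v(V,1)\big]dB .
\end{align*}
Apart from the powers of $\delta$, the last two integrands are bounded by $|w|+\eta_0$ times a polynomial in $|V|,|\tilde V|$. By \eqref{mV} and \eqref{mw} their $L^2$ norms are at most $C_R\eta_0$. The expected suprema of the corresponding terms on $[0,\vartheta\wedge S/\delta]$ are therefore at most $C_R\delta\eta_0$ and $C_R\sqrt\delta\,\eta_0$. Next, $|\Delta|\le C(|w|+\eta_0(1+|V|))$, so $\E\sup\delta|\Delta|\le C_R\sqrt\delta\,\eta_0$ by \eqref{msup}. Finally, $|G(1+\eta)-G(1)-\lambda\eta|\le C\eta_0/z$. Gronwall's lemma now yields
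\[
\E\sup_{s\le\vartheta\wedge S/\delta}\big|\eta(s)-\eta_0e^{\lambda\delta s}\big|\le C_R\big(\sqrt\delta+1/z\big)\eta_0 .
\]
For fixed $R$ and large $\ell$, this supremum is at most $\eta_0/4$ with probability at least $\frac34$. On that event $\vartheta>S/\delta$ and $\eta(S/\delta)\ge4\eta_0$.

By \eqref{mV} and \eqref{mw}, for large $\ell$ the probability that $|V|>R$ or $|w|>R\eta_0$ at time $S/\delta$ is at most $C/R$, with $C$ independent of $R$. Choose first $R\ge4C$ and then $\ell_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.lr}(ii)]
\emph{The optimal control.} Let $0<\eps\le\frac16$, $N=\lceil\log_4(1/\eps)\rceil$ and $L=\max(\ell_0,NS)$. Suppose that $L\le\ell\le2L$. Starting at time $2$, apply Lemma \ref{l.step} repeatedly, by the Markov property, until a step ends with $x_1-x_2>\frac16$. At most $N$ successful steps are needed. Each lasts $S/\ell$ in the original time, so they fit into $[2,3]$. They all succeed with probability at least $2^{-N}\ge\sqrt\eps/2$.

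The last step starts with $x_1-x_2>\frac1{36}$, so $x_1-x_2>\frac1{72}$ throughout it. It therefore costs at least $72^{-4}S/(2L)$. Since $\log\ell$ is Gaussian, $\mP(L\le\ell\le2L)\ge e^{-C(\log L)^2}$. As $L\le C\log(1/\eps)$, we conclude that
\[
g(\eps)\ge c\sqrt\eps\,L^{-1}e^{-C(\log L)^2}\ge2c_*\eps\qquad(0<\eps\le\tfrac16)
\]
for some $c_*>0$. With this choice $J(u)\ge c_*\E\int_0^1u\,dt$. So the optimal controls are those that vanish on $[0,1]$. To fix their irrelevant values after time $1$, add $u\one_{(1,3]}$ to $f$. This changes no $x$-derivative, and $\bar u=0$ is then the only optimal control, up to null sets.

\emph{The adjoint processes.} Along the optimal trajectory $x_1=x_2$ and $v_1=v_2=:v$. Thus $D_xf=0$ and $D_x^2f=0$, and the zero processes solve \eqref{adj1} and \eqref{adj2}. We check that there are no other solutions. It\^o's formula for $v^2$ gives $\int_2^3v^{k+1}dt\le z^2/2+z\int_2^3v\,dW$, whence
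\[
\E\Big[\exp\int_2^3\big(v^{k+1}-\tfrac12z^2v^2\big)dt\Bigm|\F_2\Big]\le e^{z^2/2}.
\]
Since $|A|\le C(1+v^{k-1})$, the variable $\int_2^3|A|dt$ has all exponential moments on each event $\{z(2)\le M\}\in\F_2$.

Let $\Psi$ be the fundamental matrix started at time $2$. For each $m\ge2$, the process $|\Psi|^m\exp(-C_m\int_2^t(1+|A|)ds)$ is a supermartingale. As in the proof of Lemma \ref{l.lin}, it follows that $\sup_t|\Psi|$ has all moments on $\{z(2)\le M\}$. For any solution of \eqref{adj1}, $\one_{\{z(2)\le M\}}\Psi^Tp$ is therefore a martingale with terminal value zero. Letting $M\to\infty$ gives $p=0$ on $[2,3]$. On $[0,2]$ the coefficients are bounded, so $(p,q)=0$ throughout. Then $D_x^2H=0$, and the same argument for $\Psi^TP\Psi$ gives $(P,Q)=0$.

For $t\in[0,1]$, the left side of \eqref{max} at the control value $\frac16$ thus equals $c_*/6>0$. The maximum condition fails.
\end{proof}

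\begin{thebibliography}{99}
\bibitem{CMSS} Z. Chen, S. T. Maguluri, S. Shakkottai, K. Shanmugam, Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes, \emph{Adv. Neural Inf. Process. Syst.} 33 (2020).
\bibitem{DJB} A. Davydov, S. Jafarpour, F. Bullo, Non-Euclidean contraction theory for robust nonlinear stability, \emph{IEEE Trans. Automat. Control} 67 (2022).
\bibitem{FO} M. Fuhrman, C. Orrieri, Stochastic maximum principle for optimal control of a class of nonlinear SPDEs with dissipative drift, arXiv:1503.04989.
\bibitem{HHJ} M. Hairer, M. Hutzenthaler, A. Jentzen, Loss of regularity for Kolmogorov equations, \emph{Ann. Probab.} 43 (2015).
\bibitem{LT} J. Lindenstrauss, L. Tzafriri, \emph{Classical Banach Spaces II}, Springer, 1979.
\bibitem{NV} J. van Neerven, M. Veraar, Maximal inequalities for stochastic convolutions and pathwise uniform convergence of time discretisation schemes, arXiv:2006.06964.
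\bibitem{NZ} J. van Neerven, J. Zhu, A maximal inequality for stochastic convolutions in 2-smooth Banach spaces, \emph{Electron. Commun. Probab.} 16 (2011).
\bibitem{Or} C. Orrieri, A stochastic maximum principle with dissipativity conditions, arXiv:1309.7757.
\bibitem{OTV} C. Orrieri, G. Tessitore, P. Veverka, Ergodic maximum principle for stochastic systems, arXiv:1610.07027.
\bibitem{OV} C. Orrieri, P. Veverka, Necessary stochastic maximum principle for dissipative systems on infinite time horizon, arXiv:1503.07760.
\bibitem{PV} E. Pardoux, A. Yu. Veretennikov, On the Poisson equation and diffusion approximation I, \emph{Ann. Probab.} 29 (2001).
\bibitem{Peng} S. Peng, A general stochastic maximum principle for optimal control problems, \emph{SIAM J. Control Optim.} 28 (1990).
\bibitem{Sch} M. Scheutzow, Stabilization and destabilization by noise in the plane, \emph{Stochastic Anal. Appl.} 11 (1993).
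\bibitem{So} G. S\"oderlind, The logarithmic norm. History and modern theory, \emph{BIT} 46 (2006).
\bibitem{YZ} J. Yong, X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.
\bibitem{ZHCX} Y. Zhang, D. Huo, Y. Chen, Q. Xie, Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA, arXiv:2404.06023.
\end{thebibliography}
\end{document}
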